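# ℓ-norm and Learning from Empirical Functionals: the Threshold is $L_4$

Claude

*Autonomous unpublished manuscript*

AMS classification numbers: 41A46, 46B07, 65Y20, 68T05

**Abstract**

Mendelson showed that if a class of functions is bounded by 1 and all its empirical ℓ-norms are at most $\ell$, then $k$ linear combinations of point values determine each of its members up to an $L_2$ error of order $\ell/\sqrt k$. We ask how far the norm can be strengthened, when the functionals are random and one measures the expected error for each fixed target. Let $\ell\ge1$ and $k\ge2\ell^4$. In the worst case over classes and measures, the optimal $L_q$ error from $k$ non-adaptive functionals has order $\ell/\sqrt k$ for $2\le q<4$, and order $(\ell^4k^{-2}\log k)^{1/q}$ for $4<q<\infty$. At $q=4$ the first bound fails. Choosing the functionals adaptively gains at most a logarithmic factor. For function spaces with bounded point evaluations which are quotients of subspaces of $L_p$, $1<p<2$, the threshold moves to $4/(2-p)$, and we find the optimal worst-case power of $k$ on both sides of it.

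Key words: ℓ-norm, empirical functionals, Monte Carlo approximation, type

## 1 Introduction

The ℓ-norm measures the size of a class of functions by its correlation with Gaussian noise.

**Definition 1.1** *Let $\mathcal F$ be a class of functions on $\Omega$ and let $\mu_n=\frac1n\sum_{i\le n}\delta_{\omega_i}$, where repetitions are allowed. Put*
$$\ell(\mathcal F/\mu_n)=\Big(\mathbb E\sup_{f\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^ng_if(\omega_i)\Big|^2\Big)^{1/2},$$
*where the $g_i$ are independent standard Gaussian variables. For $\ell\geq1$, we call $\mathcal F$ an $\ell$-class if its members are bounded by 1 and $\ell(\mathcal F/\mu_n)\le\ell$ for every empirical measure.*

Two examples were studied by Mendelson [12]. One is the symmetric convex hull of a VC class. The other is the unit ball of a function space whose point evaluations have norm at most 1 and whose dual has type 2. Using a theorem of Pajor and Tomczak-Jaegermann [14], he showed that an $\ell$-class can be learned from $k$ *empirical functionals* $\sum_ia_{ij}\delta_{\omega_i}$ with Gaussian coefficients. If the sample is large, every member of the class which agrees with the target on these functionals is within $C\ell/\sqrt k$ of it in $L_2(\mu)$ ([12], Theorem 4.1).

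The goal of this paper is to determine how far this can be improved by replacing $L_2$ with $L_q$, $q>2$. Interpolation with $L_\infty$ gives the error $C(\ell^2/k)^{1/q}$. If all consistent functions are required to be close to the target, the power $k^{-1/q}$ is optimal. Indeed, every subspace of codimension $k$ in $\ell_2^{2k}$ contains a unit vector with a coordinate at least $1/\sqrt2$. A learner, however, only has to select one good function.

**Definition 1.2** *A $k$-scheme for $\mathcal F$ sees an unlabelled i.i.d. sample from $\mu$, of any size. It chooses $k$ empirical functionals supported on the sample, possibly at random, receives their exact values on the target $f$, and returns a function $\hat f$. It is non-adaptive if the choice of the functionals does not depend on the values received. Its $L_q$ error is $\sup_{f\in\mathcal F}\mathbb E\|f-\hat f\|_{L_q(\mu)}$.*

There are two reasons to expect the rate $k^{-1/2}$ in every $L_q$, $q<\infty$. It holds for unit balls of Hilbert spaces, by a method of Mathé [10] (see also [5]). Also, up to a logarithm, every $\ell$-class can be covered by $e^k$ balls of radius $C_q\ell/\sqrt k$ in $L_q(\mu)$; this follows from [13].

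We will show that the expectation is correct exactly up to $L_4$. Let $\ell\ge1$ and $k\ge2\ell^4$, and let $E_q$ be the supremum, over $\ell$-classes and probability measures, of the least $L_q$ error of a non-adaptive $k$-scheme. Theorems 3.4 and 4.3 give, with constants depending only on $q$,
$$E_q\asymp\frac{\ell}{\sqrt k}\quad(2\le q<4),\qquad E_q\asymp\Big(\frac{\ell^4\log k}{k^2}\Big)^{1/q}\quad(4<q<\infty),$$
$$\frac{\ell}{\sqrt k}(\log k)^{1/4}\lesssim E_4\lesssim\frac{\ell}{\sqrt k}(\log k)^{1/2}.$$
For adaptive schemes the worst-case error is still at least $c(\ell^2/(k\log k))^{2/q}$. The lower bounds remain true if the learner knows $\mu$ and may use arbitrary linear functionals. The upper bounds use the Gaussian functionals of [12], with a different decoding rule.

Next, we turn to function spaces with point evaluations of norm at most 1 which are quotients of subspaces of $L_p$, $1<p<2$. Their duals have type 2, so they fall under Corollary 3.8 of [12]. We show that the optimal worst-case error is, up to logarithmic factors,
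$$k^{-\min\{\frac12,\ \frac{2}{(2-p)q}\}},$$
and that there are no logarithms for $2\le q<4/(2-p)$ (Theorems 3.4(i), 3.5 and 4.4). Thus the threshold runs from 4 to the Hilbertian value $\infty$.

The reason for the exponent 4 is the following. With $\ell$ of order one, an $\ell$-class can contain a random function of size $k^{-1/2}$ which disturbs $k$ linear functionals as much as white noise does. A spike of height 1 and measure about $k^{-2}$ can be hidden in it, and the $L_q$ norm of such a spike is $k^{-2/q}$.

Randomized approximation from linear information goes back to Mathé [10] and Heinrich [2]. Recent work includes general comparisons with widths [4] and bounds for the identities $\ell_p^M\to\ell_q^M$ [6], [7]. For $p\le2$ the unit ball of $\ell_p^M$ lies in the Euclidean ball, so these identities do not exhibit the threshold. For general $\ell$-classes we know of no earlier bounds in $L_q$ beyond the interpolation bound and the Hilbertian lower bound $\ell/\sqrt k$.

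The difficulty of locating spikes in true white noise is known [1], [16], and sparse noise is also used in the lower bounds of [16]. What is needed here is a substitute for white noise inside a class of bounded ℓ-norm, which works against exact and adaptive functionals.

## 2 Preliminary Results

Absolute constants are denoted by $C,c$ and may change from line to line. Subscripts indicate dependence on parameters. We write $|\cdot|$ for the Euclidean norm and for cardinality, $[M]=\{1,\dots,M\}$, and $p'$ for the conjugate exponent. As usual, the suprema and selections below are assumed to be measurable.

On $\Omega=[M]$, an empirical ℓ-norm has the form $(\mathbb E\sup_f|\sum_ia_ig_if(i)|^2)^{1/2}$ with $|a|=1$. In particular, the empirical ℓ-norms of $B_2^M$ are at most 1.

Given a sample of size $n$, we identify functions with vectors in $\mathbb R^n$. Let $\nu$ be the uniform measure on $[n]$ and let $\langle\cdot,\cdot\rangle_\nu$ be the inner product of $L_2(\nu)$. Put $W=\sqrt n(g_1,\dots,g_n)$, so that $\langle W,u\rangle_\nu$ has variance $\|u\|^2_{L_2(\nu)}$.

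The next theorem collects standard facts; see [9], and [12] for the VC bound.

**Theorem 2.1**

*(a) (Sudakov) If $\mathbb E\sup_{u\in T}\langle W,u\rangle_\nu\le w$, then $T$ can be covered by $e^k$ balls of radius $Cw/\sqrt k$ in $L_2(\nu)$.*

*(b) If $Z_1,\dots,Z_L\ge0$ are $\sigma$-Lipschitz functions of a standard Gaussian vector and $q\geq1$, then $(\mathbb E\max_iZ_i^q)^{1/q}\le\max_i\mathbb EZ_i+C\sigma\sqrt{q+\log L}$.*

*(c) For a class of sets of VC dimension $v$, the expected uniform deviation of the empirical measure of $s$ independent points is at most $C\sqrt{v/s}$.*

*(d) If $\mathcal F$ is an $\ell$-class and $1\le q<\infty$, then, by symmetrization and contraction,*
$$\mathbb E\sup_{f,h\in\mathcal F}\Big|\|f-h\|^q_{L_q(\mu)}-\|f-h\|^q_{L_q(\mu_n)}\Big|\le C_q\ell/\sqrt n .$$

We need the following form of Kashin's theorem, which holds with high probability for random signs (cf. [17]).

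**Theorem 2.2** *For every $M$ there are $\phi_1,\dots,\phi_N\in\{-1,1\}^M$, with $N\le CM$, such that for all $v\in\mathbb R^M$,*
$$c|v|\le\frac1N\sum_j|\langle\phi_j,v\rangle|\le\Big(\frac1N\sum_j\langle\phi_j,v\rangle^2\Big)^{1/2}\le C|v|.$$

We end this section with a description of adaptive rules. Consider a rule which applies $k\le M$ linear functionals to a vector in $\mathbb R^M$, and fix its internal randomness. By Gram–Schmidt, we may assume that the functionals are orthonormal. The vector of answers $t\in\mathbb R^k$ determines the $k\times M$ matrix $V(t)$ of the functionals, and the $j$-th row depends only on $t_1,\dots,t_{j-1}$.

Write $\varphi(\cdot\,;x,\Sigma)$ for the density of $N(x,\Sigma)$. If the input has law $N(x,\Sigma)$ with $\Sigma$ invertible, then $t$ has the density
$$\varphi\big(t;V(t)x,\ V(t)\Sigma V(t)^T\big).\tag{2.1}$$
Indeed, given the earlier answers, the next answer has the same conditional law as if all the rows so far had been fixed in advance. The product of these conditional densities is (2.1).

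## 3 ℓ-Norm and Lower Bounds

In this section $\mu$ is the uniform measure on $[M]$, and a scheme may use any linear functionals on $\mathbb R^M$. Let $S\subset[M]$ contain each point independently with probability $\beta=d/M$.

We begin with true white noise. The two arguments in the next lemma are those of Arias-Castro, Candès and Davenport [1] and of Price and Woodruff [16].

**Lemma 3.1** *Let $d\ge1$, $M\ge Cd$ and $k\le M$, and let $g\in\mathbb R^M$ be a standard Gaussian vector. Suppose that a randomized rule applies $k$ functionals to $1_S+\tau g$ and returns a set $\hat S$ with $|\hat S|\le3d$. Assume either that $k\le c\tau^2M$, or that the rule is non-adaptive and $k\le c\tau^2M\log(M/d)$. Then*
$$Pr\{|S\cap\hat S|\ge d/4\}\le1/4 .$$

**Proof:** Fix the internal randomness and let $v_1,\dots,v_k$ be the orthonormal functionals. Let $P_i^0$ and $P_i^1$ be the laws of the answers given $i\notin S$ and given $i\in S$. By convexity and the chain rule for relative entropy,
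$$D(P_i^0\|P_i^1)\le\frac1{2\tau^2}\mathbb E\Big[\sum_jv_j(i)^2\,\Big|\,i\notin S\Big]\le\frac1{\tau^2}\mathbb E\sum_jv_j(i)^2 .$$
The sum over $i$ is at most $k/\tau^2$. Under the first assumption, Pinsker's inequality and the Cauchy–Schwarz inequality bound the sum of the total variation distances by $\sqrt cM$. Hence
$$\mathbb E|S\cap\hat S|=\beta\sum_iP_i^1(i\in\hat S)\le\beta\big(2\mathbb E|\hat S|+\sqrt cM\big)\le(6\beta+\sqrt c)d\le d/16,$$
and Markov's inequality applies.

In the non-adaptive case the answers are $V1_S$ plus $N(0,\tau^2I)$ noise. Their mutual information with $S$ is at most
$$I=\frac{\operatorname{tr}\operatorname{Cov}(V1_S)}{2\tau^2}\le\frac{k\beta}{2\tau^2}\le\frac c2\,d\log(1/\beta).$$
If $S$ and $\hat S$ were independent, the event in question would have probability at most $2^{3d}\beta^{d/4}\le\beta^{d/8}$. By the data processing inequality, its actual probability is at most $(I+\log2)/(\frac d8\log(1/\beta))\le1/4$. ■

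Our noise will be a Gaussian combination of a few of the vectors in Theorem 2.2. Let $\Phi$ be an $M\times s$ matrix of signs, and let $V$ be a $k\times M$ matrix with orthonormal rows. We say that $\Phi$ is *good* for $V$ if
$$|\Phi^TV^Tu|\ge c_0\sqrt s\,|u|\quad\text{for all }u\in\mathbb R^k,$$
where $c_0$ is the absolute constant fixed in the next proof. That proof uses the small-ball method of [3].

**Lemma 3.2** *Let $k\le M$, $M\ge C$ and $s\ge Ck$.*

*(a) If the columns of $\Phi$ are chosen independently and uniformly from $\phi_1,\dots,\phi_N$, then for every fixed $V$ the matrix $\Phi$ is good with probability at least $1-e^{-cs}$.*

*(b) There is a list of $M^3$ sign matrices such that, for every $V$, at least nine tenths of them are good for $V$.*

**Proof:** By Theorem 2.2 and the Paley–Zygmund inequality, there is an absolute $\kappa>0$ such that for every unit vector $v$ the set $\{j:|\langle\phi_j,v\rangle|\ge\kappa\}$ has density at least $\kappa$. As $v$ ranges over the row space of $V$, these sets are traces of unions of two half-spaces in $\mathbb R^k$. They therefore form a class of VC dimension at most $Ck$.

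Apply Theorem 2.1(c) and the bounded differences inequality. With probability $1-e^{-cs}$, each of these sets contains at least $\kappa s/2$ of the chosen indices. In that case $|\Phi^TV^Tu|\ge2c_0\sqrt s|u|$ for all $u$, where $4c_0^2=\kappa^3/2$. This proves (a), with the constant $2c_0$.

For (b), we may assume that $e^{-cs}\le1/20$. Draw $M^3$ independent matrices. For a fixed $V$, the probability that more than a tenth of them violate the inequality with $2c_0$ is at most $e^{-M^3/200}$.

The matrices $V$ have a $(c_0/\sqrt M)$-net in the operator norm, of cardinality at most $e^{CM^2\log M}$. Hence some list works for the whole net. Since $\|\Phi\|\le\sqrt{sM}$, passing from the net to an arbitrary $V$ loses at most $c_0\sqrt s|u|$. ■

Let $g\in\mathbb R^M$ and $y\in\mathbb R^s$ be standard Gaussian vectors, with $S,\Phi,g,y$ independent. Our random target is
$$f=w+z,\qquad w=1_S+M^{-2}g,\qquad z=\rho s^{-1/2}\Phi y .\tag{3.1}$$
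Assume from now on that
$$d\ge d_0,\qquad M\ge C\max\{d,k\},\qquad 0<\rho\le c/\sqrt{\log M},\tag{3.2}$$
where $d_0$ is a large absolute constant. Given $\Phi$, each coordinate of $z$ has law $N(0,\rho^2)$. Hence, if $s\geq C$, then with probability at least $0.95$,
$$\frac d2\le|S|\le2d,\qquad|g|\le2\sqrt M,\qquad|y|\le2\sqrt s,\qquad\|z\|_\infty\le3\rho\sqrt{\log M}.\tag{3.3}$$
On this event $|w|\le2\sqrt d$, $\|w\|_1\le3d$ and $\|f-1_S\|_\infty\le1/4$.

**Proposition 3.3** *Assume (3.2) and one of the following.*

*(a) $s=\lceil Ck\log M\rceil$, $\Phi$ is as in Lemma 3.2(a), and $k\le c\rho^2M$.*

*(b) $s=\lceil Ck\rceil$, $\Phi$ is uniform on the list of Lemma 3.2(b), and $k\le c\rho^2M\log(M/d)$.*

*Let $\mathcal F\subset\mathbb R^M$ contain the vector (3.1) with probability at least $0.9$. Then the $L_q$ error of every $k$-scheme in case (a), and of every non-adaptive $k$-scheme in case (b), is at least $\frac18(d/4M)^{1/q}$.*

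**Proof:** Fix the randomness of the scheme, including its sample. Given $S$ and $\Phi$, the target has law $N(1_S,\Sigma)$, where
$$\Sigma=\rho^2s^{-1}\Phi\Phi^T+M^{-4}I .$$

First, we show that $\Phi$ is good for $V(t)$ with probability at least $0.9$. In case (b) this is Lemma 3.2(b).

In case (a) the matrix $V(t)$ depends on $\Phi$ through the answers. However, the density (2.1) is bounded by $(2\pi M^{-4})^{-k/2}$ for all $S$ and $\Phi$. Also $|t|\le|f|$ and $\mathbb E|f|^2\le3M$. By Fubini's theorem, the probability that $\Phi$ is not good for $V(t)$ is at most
$$\frac3M+(2\pi M^{-4})^{-k/2}\int_{|t|\le M}Pr_\Phi\{\Phi\text{ is not good for }V(t)\}\,dt\le\frac3M+M^{3k}e^{-cs}\le0.1 .$$

Next, we compare the noise with white noise of level $\tau=c_0\rho$. Let $\hat S=\{i:\hat f(i)\ge1/2\}$ if this set has at most $3d$ elements, and let $\hat S=\emptyset$ otherwise. Fix $\Phi$. We construct a rule which has access only to $1_S+\tau g'$, where $g'$ is standard Gaussian, and which simulates the scheme.

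At step $j$, let $V_j$ consist of the first $j$ functionals requested by the scheme, and put
$$D_j=V_j\Sigma V_j^T-\tau^2I .$$
If $D_j$ is not positive definite, the rule stops and returns $\emptyset$. Otherwise it applies the $j$-th functional to $1_S+\tau g'$, obtaining $u_j$. It then draws $\zeta_j$ from the conditional law of the last coordinate of $N(0,D_j)$, given that the earlier coordinates are $\zeta_1,\dots,\zeta_{j-1}$. It passes the answer $t_j=u_j+\zeta_j$ to the scheme. After $k$ steps it returns $\hat S$.

Given $S$, on the event that the rule does not stop early, the pair $(u,\zeta)$ has density
$$\varphi(u;V1_S,\tau^2I)\,\varphi(\zeta;0,D_k),\qquad V=V(u+\zeta).$$
When $t=u+\zeta$ is fixed, so are $V$ and $D_k$. Integration over $u$ is then a convolution of two Gaussian densities, and gives exactly (2.1) with $x=1_S$.

If $\Phi$ is good for $V(t)$, then $D_k$ and all its leading submatrices are positive definite. Thus the simulated answers and the true answers have the same density on the set of such $t$. The rule is non-adaptive whenever the scheme is. Applying Lemma 3.1 and averaging over $\Phi$, we obtain
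$$Pr\{\Phi\text{ is good for }V(t)\text{ and }|S\cap\hat S|\ge d/4\}\le1/4 .$$

It follows that with probability at least $1-0.1-0.25-0.05-0.1=1/2$, the target lies in $\mathcal F$, (3.3) holds, and $|S\cap\hat S|<d/4$. On this event the symmetric difference of $S$ and $\{\hat f\ge1/2\}$ has at least $d/4$ points. At each of them $|f-\hat f|\ge1/4$. Therefore
$$\mathbb E\big[1_{\{f\in\mathcal F\}}\|f-\hat f\|_{L_q(\mu)}\big]\ge\tfrac18(d/4M)^{1/q}.$$
Averaging over the randomness of the scheme proves the claim. ■

**Theorem 3.4** *Let $\ell\ge1$ and $k\ge2\ell^4$. For each of the following assertions there is a convex symmetric $\ell$-class on a finite set which satisfies it, with respect to the uniform measure, for all $2\le q<\infty$.*

*(i) Every $k$-scheme has $L_q$ error at least $c\ell/\sqrt k$.*

*(ii) Every $k$-scheme has $L_q$ error at least $c\big(\ell^2/(k\log k)\big)^{2/q}$.*

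*(iii) Every non-adaptive $k$-scheme has $L_q$ error at least $c\big(\ell^4k^{-2}\log k\big)^{1/q}$.*

**Proof:** We may assume that $k$ exceeds a large constant $k_0$. For smaller $k$ all three bounds are of constant order, and the example of (i) with parameters $k_0$ and $1$ suffices.

Part (i) is the usual Gaussian argument (cf. [2]). Let $M=2k$ and $\mathcal F=\ell B_2^M\cap B_\infty^M$. The vector $f=\ell g/(2\sqrt M)$ belongs to $\mathcal F$ with probability at least $0.9$. Given the answers, the component of $g$ orthogonal to the functionals is a standard Gaussian vector in dimension $k$. It lies within $\sqrt k/2$ of any prescribed point with probability at most $(\sqrt e/2)^k$. Hence, with probability at least $1/2$, we have $f\in\mathcal F$ and $\|f-\hat f\|_{L_2(\mu)}\ge\ell/(8\sqrt k)$.

For (ii) and (iii), put $d=\lceil d_0\ell^2\rceil$. We shall define a set $\mathcal G$ whose empirical ℓ-norms are at most $C\ell$, and which contains $z$ on the event (3.3). The class
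$$\big(2\sqrt d\,B_2^M+\mathcal G\big)\cap2B_\infty^M$$
then contains $f$ on that event. Its symmetric convex hull, divided by an absolute constant, is an $\ell$-class. In both cases we will have $\sqrt k\,d\le M\le k^3$, and (3.2) will hold because $\ell^4\le k$.

For (ii), use Proposition 3.3(a) with
$$\rho=\frac{\ell}{\sqrt k\log k},\qquad M=\Big\lceil\frac{Ck^2\log^2k}{\ell^2}\Big\rceil .$$
Let $\mathcal G=2\rho\sqrt s\operatorname{conv}\{\pm\phi_j\}$. It contains $z$ on (3.3), since $\|y\|_1\le2s$. By Theorem 2.1(b), its empirical ℓ-norms are at most $C\rho\sqrt{s\log N}\le C\ell$. Finally, $d/M\ge c\ell^4/(k\log k)^2$.

For (iii), use Proposition 3.3(b) with
$$\rho=\frac{\ell}{\sqrt k},\qquad M=\Big\lceil\frac{Ck^2}{\ell^2\log k}\Big\rceil .$$
Let $\mathcal G$ be the union, over all $\Phi$ in the list, of the sets
$$\mathcal G_\Phi=\{z=\rho s^{-1/2}\Phi y:\ |y|\le2\sqrt s,\ \|z\|_\infty\le3\rho\sqrt{\log M}\}.$$
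Fix $|a|=1$ and put $Z_\Phi=\sup_{z\in\mathcal G_\Phi}|\sum_ia_ig_iz(i)|$. Then $Z_\Phi\le2\rho|\Phi^T(a_ig_i)_i|$, so $\mathbb EZ_\Phi\le2\rho\sqrt s$. Moreover, $Z_\Phi$ is a $3\rho\sqrt{\log M}$-Lipschitz function of $g$. The list has only $M^3$ members, so Theorem 2.1(b) bounds the empirical ℓ-norms of $\mathcal G$ by
$$2\rho\sqrt s+C\rho\log M\le C\ell .$$
Since $d/M\ge c\ell^4k^{-2}\log k$, the claim follows. ■

The same noise fits into a quotient of $\ell_p$, at a smaller amplitude.

**Theorem 3.5** *Let $1\le p<2$ and $k\ge2$. There is a space $X$ of functions on a finite set, isometric to a quotient of a finite dimensional $\ell_p$ space and satisfying $\|\delta_\omega\|\le1$, with the following property. With respect to the uniform measure, every $k$-scheme for $B_X$ has $L_q$ error at least*
$$c_p\,k^{-\frac2{(2-p)q}}(\log k)^{-1/q},\qquad2\le q<\infty .$$

**Proof:** As before, we may assume that $k$ is large, now in terms of $p$. Let $X$ be $\mathbb R^M$ with the quotient norm given by
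$$Q:\ell_p^{M+N}\to\mathbb R^M,\qquad Q(w,b)=\frac12\Big(w+N^{-1/p'}\sum_jb_j\phi_j\Big).$$
By Hölder's inequality, $\|\delta_i\|\le1$.

We use Proposition 3.3(a) with
$$d=d_0,\qquad M=\lceil C_pk^{2/(2-p)}\log k\rceil,\qquad\rho=M^{-1/p'}s^{1/2-1/p}.$$
Then $\rho^2M=(M/s)^{(2-p)/p}$. For a suitable $C_p$ this lies between $k/c$ and $C_p'k$, so the hypotheses hold.

If the columns of $\Phi$ are $\phi_{j_1},\dots,\phi_{j_s}$, then $f=2Q(w,b)$, where
$$b=\rho N^{1/p'}s^{-1/2}\sum_{i\le s}y_ie_{j_i}.$$
Let $n_j$ be the number of times that the index $j$ is chosen. Given the indices,
$$\mathbb E\Big\|\sum_iy_ie_{j_i}\Big\|_p^p\le\sum_jn_j^{p/2}\le s .$$
Hence $\mathbb E\|b\|_p\le\rho N^{1/p'}s^{1/p-1/2}\le C$. On the event (3.3) we also have $\|w\|_p\le3d_0$. Thus $f\in CB_X$ with probability at least $0.9$, and the error on $B_X$ is at least $cM^{-1/q}$. ■

**Corollary 3.6** *Let $k\ge2$ and $2\le q<\infty$.*

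*(a) There are a class of $\{0,1\}$ functions of VC dimension at most $C\log k$, and a probability measure, such that every $k$-scheme for the symmetric convex hull of the class has $L_q$ error at least $c(k^2\log k)^{-1/q}$.*

*(b) Let $Y$ be a Banach space which contains the spaces $\ell_p^n$ almost isometrically, where $1\le p<2$. Regard $B_Y$ as a class of functions on $B_{Y^*}$. For some finitely supported measure, the bound of Theorem 3.5 holds for all $k$-schemes for $B_Y$ which use empirical functionals.*

**Proof:** For $p=1$, the ball $B_X$ lies in the symmetric convex hull of the functions $e_i$ and $(1\pm\phi_j)/2$. There are at most $Ck^2\log k$ of them, which proves (a).

For (b), take $T:\ell_p^{M+N}\to Y$ with $\|u\|/2\le\|Tu\|\le\|u\|$. By the Hahn–Banach theorem, the functionals $Tu\mapsto\frac12(Qu)(i)$ extend to $M$ distinct points of $B_{Y^*}$. Let $\mu$ be uniform on these points. The restriction of $B_Y$ to them contains $\frac12B_X$, and empirical functionals depend only on that restriction. ■

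By the Maurey–Pisier theorem [11], part (b) applies to every space whose supremal type is $p<2$.

**Remark 1** *Replacing each point by an interval makes the measures in Theorems 3.4 and 3.5 non-atomic, as assumed in [12].*

*One can also use a single class and measure for all $k$, at the cost of a further factor $(\log k)^{-2/q}$. Place the example for $k=2^j$ on a separate set of measure $c/j^2$, and extend its functions by zero. Take the union of the classes in Theorem 3.4, and the $\ell_p$-sum of the spaces in Theorem 3.5. The union is an $\ell$-class, because its squared empirical ℓ-norm is at most the sum of those of the pieces.*

## 4 Applications to Learning Theory

We now construct schemes which match the lower bounds. They do not use any knowledge of $\mu$. We condition on the sample and work in $\mathbb R^n$, where every linear functional is an empirical functional.

Each scheme has three steps. Half of the functionals give a rough approximation of the target. The other half give an unbiased estimate of the remainder, by Mathé's method [10]. The result is then matched with a member of the class by a minimum distance rule, in the manner of Yatracos [18].

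If $\Gamma$ is a centred Gaussian vector in $\mathbb R^n$ with covariance $\Sigma$, put $\mathcal E_\Gamma=\Sigma^{1/2}B_2^n$.

**Lemma 4.1** *Let $k\ge5$ and let $\Gamma$ have an invertible covariance. Assume that $F\subset\mathbb R^n$ is covered by $e^k$ translates of $\mathcal E_\Gamma$. From $2k$ non-adaptive Gaussian functionals one can compute a vector $\tilde f$ such that, for every $f\in F$ and every seminorm,*
$$\mathbb E\|\tilde f-f\|\le Ck^{-1/2}\big(\mathbb E\|\Gamma\|^2\big)^{1/2}.$$

**Proof:** After a linear change of variables, $\Gamma$ is standard. Let $G$ and $G'$ be independent standard Gaussian $k\times n$ matrices. Let $f_0$ be the centre $x$ of the covering which minimizes $|Gf-Gx|$. Let $f_1$ be a centre with $|f-f_1|\le1$.

Denote by $\kappa$ the minimum of $|G(f-x)|/|f-x|$ over the centres $x\ne f$. For a unit vector $u$ we have $Pr\{|Gu|\le t\sqrt k\}\le(\sqrt e\,t)^k$. Hence
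$$Pr\{\kappa\le t\sqrt k\}\le(e^{3/2}t)^k ,$$
and so $\mathbb E(\sqrt k/\kappa)^4\le C$. The remainder $r=f-f_0$ satisfies $|r|\le|G(f-f_1)|/\kappa$. By the Cauchy–Schwarz inequality, $\mathbb E|r|^2\le C$.

Put $\tilde f=f_0+k^{-1}G'^TG'(f-f_0)$. Decomposing the rows of $G'$ along $r$ shows that, given $G$, the error $\tilde f-f$ has the law of
$$\Big(\frac{\chi^2}k-1\Big)r+\frac{\chi|r|}k\,\Gamma^\perp .$$
Here $\chi^2$ is a chi-square variable with $k$ degrees of freedom, and $\Gamma^\perp$ is an independent standard Gaussian vector in $r^\perp$. By Jensen's inequality, $\|r\|^2\le|r|^2\,\mathbb E\|\Gamma\|^2$ and $\mathbb E\|\Gamma^\perp\|^2\le\mathbb E\|\Gamma\|^2$. Since $\mathbb E(\chi^2/k-1)^2=2/k$ and $\mathbb E\chi^2=k$, the claim follows. ■

For $j\ge1$, let
$$D_j=\{\psi\in\mathbb R^n:\ \|\psi\|_{L_1(\nu)}=1,\ \|\psi\|_\infty\le2^j\},$$
and put $\|\psi\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle\psi,f\rangle_\nu|$. The next lemma is a version of Maurey's empirical method [15]. Its bound does not involve $n$.

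**Lemma 4.2** *If $\mathcal F$ is an $\ell$-class and $0<t\le1$, then $D_j$ contains a $t$-net $\Psi$ with respect to $\|\cdot\|_{\mathcal F}$ such that $\log|\Psi|\le Cj\ell^2/t^2$.*

**Proof:** For $\psi\in D_j$, draw $i$ according to $|\psi|\nu$ and let $\xi=\operatorname{sign}\psi(i)$. The law of $(i,\xi)$ has density at most $2^{j+1}$ with respect to the uniform measure on $[n]\times\{-1,1\}$.

Take $s=\lceil144\ell^2/t^2\rceil$ independent copies. By symmetrization and comparison with Gaussian variables,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1s\sum_{a\le s}\xi_af(\omega_{i_a})-\langle\psi,f\rangle_\nu\Big|\le\frac{3\ell}{\sqrt s}\le\frac t4 .$$
Hence the set of $s$-tuples on which the supremum is at most $t/2$ has probability at least $1/2$. Its uniform measure is therefore at least $\frac122^{-(j+1)s}$.

These sets are disjoint for functions $\psi$ at distance greater than $t$. Thus a maximal $t$-separated subset of $D_j$ has at most $2\cdot2^{(j+1)s}$ elements. ■

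Given $t_1,\dots,t_J\in(0,1]$, choose such nets $\Psi_j\subset D_j$ and define
$$|u|_j=\max_{\psi\in\Psi_j}|\langle\psi,u\rangle_\nu| .$$
Every $\psi\in D_j$ satisfies $\|\psi\|_{L_2(\nu)}\le2^{j/2}$. Thus, by Theorem 2.1(b),
$$\big(\mathbb E|W|_j^q\big)^{1/q}\le C_q\,2^{j/2}\sqrt j\,\ell/t_j .\tag{4.1}$$

Let $u=f-h$, where $f,h\in\mathcal F$. If $\nu(A)\ge2^{-j}$ and $u$ does not vanish on $A$, then $\operatorname{sign}(u)1_A/\nu(A)\in D_j$. Hence the decreasing rearrangement of $|u|$ at the point $2^{-j}$ is at most $|u|_j+2t_j$. Since $\|u\|_\infty\le2$, it follows that
$$\|u\|_{L_q(\nu)}\le\Big(\sum_{j\le J}2^{-j}\big(|u|_j+2t_j\big)^q\Big)^{1/q}+2\cdot2^{-J/q}.\tag{4.2}$$

**Theorem 4.3** *Let $\mathcal F$ be an $\ell$-class, let $m=k/\ell^2\ge2$ and let $2\le q<\infty$. There is a non-adaptive $k$-scheme, which uses a sample of size $n=k^4$ and i.i.d. Gaussian coefficients, whose $L_q$ error for every probability measure is at most*
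$$C_q\cdot\begin{cases}m^{-1/2},&q<4,\\ m^{-1/2}(\log m)^{1/2},&q=4,\\ (m^{-2}\log m)^{1/q},&q>4.\end{cases}$$

**Proof:** The error is always at most 2, so we may assume that $k\ge10$. By Theorem 2.1(a), Lemma 4.1 applies with $\lfloor k/2\rfloor$ in place of $k$ and with $\Gamma=C\ell k^{-1/2}W$. Let $\tilde f$ be the resulting vector.

Put $t_j=m^{-1/2}(j2^j)^{1/4}$, and let $J$ be the largest index for which $t_j\le1$. Then $J\le C\log m$ and $2^{-J}\le Cm^{-2}\log m$. Define
$$|||u|||=\Big(\sum_{j\le J}2^{-j}|u|_j^q\Big)^{1/q},\qquad T=\Big(\sum_{j\le J}2^{-j}t_j^q\Big)^{1/q}.$$
The numbers $t_j$ were chosen so that
$$\frac{\ell}{k}\cdot\frac{2^{j/2}\sqrt j\,\ell}{t_j}=t_j .$$
Hence Lemma 4.1 and (4.1) give $\mathbb E|||\tilde f-f|||\le C_qT$.

The scheme returns a function $\hat f\in\mathcal F$ which minimizes $|||\tilde f-h|||$ over $h\in\mathcal F$, up to an additive error $T$. Then $|||f-\hat f|||\le2|||\tilde f-f|||+T$. By (4.2),
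$$\mathbb E\|f-\hat f\|_{L_q(\nu)}\le C_q\big(T+2^{-J/q}\big).$$

Now
$$T^q=m^{-q/2}\sum_{j\le J}j^{q/4}2^{j(q/4-1)} .$$
For $q<4$ the series converges. For $q=4$ we have $T^4\le m^{-2}J^2$. For $q>4$ we have $T^q\le C_q2^{-J}t_J^q\le C_q2^{-J}$. This proves the bounds with respect to the empirical measure.

By Theorem 2.1(d), passing to $\mu$ adds at most $C_q(\ell/\sqrt n)^{1/q}\le C_qm^{-2/q}$, which is absorbed in all three cases. ■

If $k\ge2\ell^4$, then $\log m$ and $\log k$ are comparable. Thus Theorems 3.4 and 4.3 yield the estimates on $E_q$ stated in the introduction.

For spaces related to $L_p$, one does better by adapting the covariance of the coefficients to the sample.

**Theorem 4.4** *Let $1<p<2$ and $q_p=4/(2-p)$. Let $X$ be a space of functions on $\Omega$ which is isometric to a quotient of a subspace of an $L_p$ space, and assume that $\|\delta_\omega\|\le1$ for all $\omega$. For $k\ge2$ and $2\le q<\infty$ there is a non-adaptive $k$-scheme for $B_X$ whose $L_q$ error, for every probability measure, is at most*
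$$C_{p,q}\,k^{-1/2}\quad\text{if }q<q_p,\qquad C_{p,q}\,k^{-\frac2{(2-p)q}}(\log k)^{5/2}\quad\text{if }q\ge q_p .$$

**Proof:** In this proof the constants depend on $p$ and $q$, and we may assume that $k$ is large.

Given points $\omega_1,\dots,\omega_n$, the Hahn–Banach theorem provides $\eta_1,\dots,\eta_n$ in the unit ball of $L_{p'}(\lambda)$ with the following property. For each $f\in B_X$ there is an $x\in L_p(\lambda)$, with $\|x\|_p\le1$, such that
$$(f(\omega_i))_i=Ux:=\Big(\int x\eta_i\,d\lambda\Big)_i .$$
Since $L_{p'}$ has type 2, the ball $B_X$ is an $\ell$-class with $\ell\le C$. Take a sample of size $n=\lceil k^q\rceil$. By Theorem 2.1(d), it suffices to bound the error in $L_q(\nu)$.

We make a standard change of density. Put $H=\frac1n\sum_i|\eta_i|^{p'}$. On the set $\{H>0\}$, replace $\lambda,\eta_i,x$ by $H\lambda,\ \eta_iH^{-1/p'},\ xH^{-1/p}$. The norm bounds and the vector $Ux$ are preserved. Now $\lambda$ has total mass at most 1, and $\frac1n\sum_i\eta_i^2\le1$ almost everywhere.

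Let $\Gamma_0$ be the centred Gaussian vector with covariances $\int\eta_i\eta_{i'}\,d\lambda$. Its coordinates have variance at most 1, and $\mathcal E_{\Gamma_0}=U(B_{L_2(\lambda)})$.

Put
$$t_j=5j^{3/2}2^{j/q_p}k^{-1/2},\qquad k_j=\lfloor k/(4j^2)\rfloor ,$$
and let $J$ be the largest index for which $t_j\le1$. Then $k_j\ge5$ for $j\le J$, and $\sum_j2k_j\le k$. We spend $2k_j$ functionals on the $j$-th scale.

Fix $j\le J$ and let $a=2^{j/2}$. Split $x=x'+x''$, where $x'=x1_{\{|x|\le a\}}$. Then
$$\|x'\|_2\le a^{1-p/2}=2^{j/q_p}.$$
For $r=jp'$ we have $r'\le p$, and therefore
$$\|x''\|_{r'}\le a^{1-p+p/r}\le2a^{1-p}.$$
The random function $\gamma=n^{-1/2}\sum_ig_i\eta_i$ has variance at most 1 almost everywhere, so $\mathbb E\|\gamma\|_r\le\sqrt r$. By Hölder's inequality,
$$\mathbb E\sup_x\langle W,Ux''\rangle_\nu=\mathbb E\sup_x\int x''\gamma\,d\lambda\le Ca^{1-p}\sqrt j .$$
By Theorem 2.1(a), the vectors $Ux''$ are covered by $e^{k_j}$ balls in $L_2(\nu)$ of radius
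$$\rho_j=C2^{j(1-p)/2}\sqrt{j/k_j}.$$

Let $\Gamma_j=2(2^{j/q_p}\Gamma_0+\rho_jW)$, with independent summands. Then $\mathcal E_{\Gamma_j}$ contains $2^{j/q_p}\mathcal E_{\Gamma_0}+\rho_jB_{L_2(\nu)}$. Hence Lemma 4.1 applies with $k_j$ and $\Gamma_j$, and produces a vector $\tilde f_j$.

Hölder's inequality gives $|u|_j\le\sqrt2\,\|u\|_{L_{2j}(\nu)}$, so $(\mathbb E|\Gamma_0|_j^2)^{1/2}\le C\sqrt j$. Using (4.1) and the identity $(2-p)/2=2/q_p$, we obtain
$$\mathbb E|\tilde f_j-f|_j\le C\Big(2^{j/q_p}\sqrt{j/k_j}+\frac{j\,2^{2j/q_p}}{k_jt_j}\Big)\le Ct_j .$$

The scheme returns a function $\hat f\in B_X$ which minimizes $\sum_{j\le J}2^{-j/q}|\tilde f_j-h|_j$, up to an additive error $k^{-1/2}$. By the triangle inequality and (4.2),
$$\mathbb E\|f-\hat f\|_{L_q(\nu)}\le C\sum_{j\le J}2^{-j/q}t_j+C2^{-J/q}.$$
The definition of $J$ gives $J\le C\log k$ and $2^{-J/q_p}\le Ck^{-1/2}(\log k)^{3/2}$.

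If $q<q_p$, both terms are at most $Ck^{-1/2}$. If $q\ge q_p$, the terms of the sum increase with $j$. The total is then at most
$$CJ2^{-J/q}\le Ck^{-q_p/(2q)}(\log k)^{5/2}.$$
■

Theorem 3.5 shows that the second power of $k$ is optimal. The first is optimal by Theorem 3.4(i) with $\ell=1$, since that example is a Euclidean ball and Euclidean spaces embed isometrically in $L_p$. In both theorems of this section the nets and the minimization make the decoding expensive, and we make no claim of computational efficiency.

To sum up, the Gaussian empirical functionals of [12] contain enough information to learn a fixed target at the rate $\ell/\sqrt k$ in every $L_q$ with $q<4$. For $q>4$, no choice of $k$ linear functionals does so for all $\ell$-classes, and the Gaussian choice is optimal in the worst case among non-adaptive ones.

Three questions remain open. We do not know the exact power of the logarithm at $q=4$. We do not know whether adaptivity saves a logarithmic factor for $q\ge4$. Finally, Corollary 3.6 shows that the threshold of a space of supremal type $p<2$ is at most $4/(2-p)$, but we have proved the matching upper bound only for quotients of subspaces of $L_p$. It would be interesting to know whether it holds for every space of type $p$ whose dual has type 2. The concentration and Paley–Zygmund inequalities used above may be found in [8] and [9].
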